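# To Split, and by How Much: The Exact Range of the Benefit-of-Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-blind classifier must serve every group without reading a sensitive attribute. The benefit-of-splitting, introduced by Wang, Hsu, Diaz and Calmon, is the worst-group loss saved by giving each group its own classifier. Their main theorem bounds it, for two groups and the $\ell_1$, $\ell_2$ and KL losses, through the disagreement between labeling functions and the similarity between unlabeled distributions. We (i) determine, for each loss, the exact set of values it can take given each group's mean disagreement and the total variation distance; (ii) strengthen six of their nine inequalities to a sharp form and show that the constants in the other three are optimal; (iii) prove upper and lower bounds for $k$ groups whose constants are optimal for every $k$. For $k\ge 3$, unlike for two groups, dissimilar unlabeled distributions can raise the largest $\ell_2$ benefit compatible with a given disagreement.

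## 1 Introduction

A model that reads a sensitive attribute, such as age or sex, can give different outputs to two people whose other features are identical. This is known as disparate treatment. Where it is permitted, as in parts of medicine, the argument for it rests on accuracy. One therefore needs to know how much accuracy is at stake.

Wang, Hsu, Diaz and Calmon [1] measured this by the *benefit-of-splitting*. Their Theorem 1 bounds it through two factors: how much the groups' labeling functions disagree, and how similar their unlabeled distributions are. They verify sharpness in several extreme cases. Between these cases the bounds can be far apart, and they cover only two groups. This leaves two questions:

(i) Once the two factors are known, exactly which values can the benefit-of-splitting take?

(ii) How do the two factors control it when there are many groups?

Theorem 1 below answers the first question for all three losses. The possible values form an interval, and we identify both endpoints. The bounds of [1] also use other statistics, such as higher moments and Marton's divergence. Theorem 2 keeps those statistics and gives the sharp form of each inequality that we improve. Three of the upper bounds improve by an unbounded factor.

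Theorem 3 addresses the second question with upper and lower bounds whose six constants are optimal for every number $k$ of groups. The upper constant is $(k-1)/(k+2)$ for the $\ell_2$ loss and grows like $2\log k$ for the KL loss. Theorem 4 gives the largest $\ell_1$ benefit as an exact function of both factors, for every $k$.

As in [1], we use Ky Fan's theorem to pass to a Bayes risk. We then reduce to instances with very few feature values, or with only two groups present at each feature value. The lower bounds build on Le Cam's overlap argument [12]. The upper KL constant comes from the two-point logarithmic Sobolev inequality [15].

Section 2 recalls the benefit-of-splitting and its known bounds. Sections 3 and 4 treat two groups, Section 5 treats many, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Work

**Fair ML.** Separate classifiers for separate groups were studied by Dwork et al. [2] and Ustun et al. [3]. Later work asks whether the gains can be tested from data [4] and how pooling affects generalization [5]. The closest work is [1], and we know of no later sharpening of its Theorem 1.

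**Domain adaptation.** Ben-David et al. [6] and Zhao et al. [7] relate the errors of one classifier on two domains. Mansour et al. [8] and Hoffman et al. [9] give guarantees for combining predictors from several domains, including domains with different labeling functions. The $\ell_1$ lower bound in our Theorem 1 is known: it follows from [6, Theorem 1] and appears in the proof of [1, Theorem 3]. We show that it is attained for all values of the statistics.

**Sharp inequalities.** We take the joint-range viewpoint from Harremoës and Vajda [10], who studied pairs of $f$-divergences. The function in our lower KL endpoint is the known minimum of the Jensen–Shannon divergence at a given total variation distance (see [11]). Our upper bounds for many groups are analogues of Jung's radius–diameter theorem [13] in which each group measures distance with its own distribution.

### 1.2 Notation and Definitions

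There are $k\ge2$ groups, indexed by $s\in\{0,\dots,k-1\}$. An *instance* consists of a measurable space $\mathcal X$, unlabeled distributions $P_s$ on $\mathcal X$, and measurable labeling functions $y_s:\mathcal X\to[0,1]$. We write $\mathbb E_s$ for expectation under $P_s$ and $p_s$ for its density with respect to a common measure $\mu$.

The measure $P_s\wedge P_t$ has density $\min\{p_s,p_t\}$ and mass $1-\mathrm D_{\mathsf{TV}}(P_s\|P_t)$. Hence, for $0\le f\le1$,

$$\int f\,\mathrm d(P_s\wedge P_t)\ \ge\ \max\{\mathbb E_sf,\mathbb E_tf\}-\mathrm D_{\mathsf{TV}}(P_s\|P_t).\tag{1}$$

Logarithms are natural, $\mathsf H$ is the binary entropy, $\Delta_k$ is the probability simplex, and $0\cdot\infty=0$. For $f\ge0$, let $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. We use two published results.

**Lemma 1** (a case of [14, Theorem 2]). *Let $\mathcal H$ be a convex set. If $F:\Delta_k\times\mathcal H\to\mathbb R$ is linear in its first argument and convex in its second, then $\inf_h\max_\omega F=\max_\omega\inf_hF$.*

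**Lemma 2** ([15, Theorem A.2]). *Give two points the probabilities $\vartheta,1-\vartheta\in(0,1)$, and let $\xi=|\log\frac{1-\vartheta}{\vartheta}|$. The supremum of $\mathrm{Ent}(f^2)/\mathrm{Var}(f)$ over nonconstant $f\ge0$ is $\xi/|1-2\vartheta|=\xi\coth(\xi/2)$, read as $2$ when $\xi=0$.*

## 2 The Benefit-of-Splitting

The loss $\ell(y,r)$ is $|y-r|$, $(y-r)^2$, or the binary divergence $\mathrm D_{\mathsf{KL}}(y\|r)$. Each is jointly convex and invariant under $(y,r)\mapsto(1-y,1-r)$. A measurable classifier $h:\mathcal X\to[0,1]$ has loss $L_s(h)=\mathbb E_s\ell(y_s,h)$ on group $s$. The split classifiers $h_s=y_s$ have zero loss, so the definition in [1] takes the following form.

**Definition 1.** The benefit-of-splitting is $\epsilon=\inf_h\max_sL_s(h)$. We write $\epsilon_1$, $\epsilon_2$ and $\epsilon_{\mathsf{KL}}$ for the three losses.

For two groups, set

$$\delta=|y_1-y_0|,\qquad\tau=\mathrm D_{\mathsf{TV}}(P_0\|P_1),\qquad c=1-\tau.$$

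Let $d_s=\big(\mathbb E_s(1-p_{1-s}/p_s)_+^2\big)^{1/2}$ be Marton's divergence, and let $K_s=\mathbb E_s\mathrm D_{\mathsf{KL}}(y_s\|\frac{y_0+y_1}2)$. Let $J$ be the Jensen–Shannon divergence between the two labeled distributions minus that between $P_0$ and $P_1$.

Theorem 1 of [1] consists of nine inequalities, counting $q=1$ and $q=2$ separately. Here $s$ is either group.

$$\epsilon_q\le\sqrt{c\,\mathbb E_s\delta^{2q}},\tag{W1}$$

$$\epsilon_q\le2^{-q}\max_s\mathbb E_s\delta^q,\tag{W2}$$

$$\epsilon_1\ge\tfrac12\Big(\mathbb E_s\delta-d_s\sqrt{\mathbb E_s\delta^2}\Big),\tag{W3}$$

$$\epsilon_{\mathsf{KL}}\le\max_sK_s,\tag{W4}$$

$$\epsilon_2\ge\bigg(\frac{\mathbb E_0\delta}{1+\sqrt{1+\mathrm D_{\chi^2}(P_1\|P_0)}}\bigg)^2\quad\text{if }\mathbb E_1\delta\ge\mathbb E_0\delta,\tag{W5}$$

$$J\le\epsilon_{\mathsf{KL}}\le2J.\tag{W6}$$

## 3 The Exact Taxonomy of Splitting

In this section we find all values of $\epsilon$ that are compatible with the two factors. We start by writing $\epsilon$ as a largest Bayes risk. For $k=2$ this is [1, Lemma 2].

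**Lemma 3.** *For every $k$ and each loss, $\epsilon=\max_{\omega\in\Delta_k}B(\omega)$, where*

$$B(\omega)=\int\min_{r\in[0,1]}\sum_s\omega_sp_s\,\ell(y_s,r)\,\mathrm d\mu.$$

*Proof.* See Appendix A.1. ∎

Now let $k=2$. To each loss we attach a pointwise disagreement $w$ and two functions $\psi$ and $\gamma$.

| Loss | $w$ | $\psi(t)$ | $\gamma(w)$ |
|---|---|---|---|
| $\ell_1$ | $\delta$ | $t$ | $w/2$ |
| $\ell_2$ | $\delta^2$ | $t^2$ | $w/4$ |
| KL | $\delta$ | $-\log(1-t)$ | $\log2-\mathsf H(\frac{1-w}2)$ |

Put $a_s=\mathbb E_sw$, $a=\max\{a_0,a_1\}$ and $m=\min\{a_0,a_1,c\}$. Every instance has $|a_0-a_1|\le\tau$. For $0\le u\le a_1$ and $0\le v\le a_0$, define

$$V(u,v)=\min_{t,t'\in[0,1]}\max\big\{(a_0-v)\psi(t)+v\psi(t'),\ \ u\psi(1-t)+(a_1-u)\psi(1-t')\big\}.$$

**Theorem 1.** *Fix one of the three losses and numbers $a_0,a_1,\tau\in[0,1]$ with $|a_0-a_1|\le\tau$. The values of $\epsilon$ over all two-group instances with these statistics form exactly the interval $[\underline\epsilon,\overline\epsilon]$, where*

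$$\underline\epsilon=c\,\gamma\Big(\frac{(a-\tau)_+}{c}\Big),\qquad\overline\epsilon=\max_{0\le u\le m}V(u,m-u),$$

*and $\underline\epsilon=0$ if $c=0$. Every value is attained on a space of at most eight points.*

*Proof.* See Appendix A.2. ∎

To evaluate the upper endpoint, let

$$\Psi(r)=\begin{cases}r/(1+\sqrt r)^2,&0\le r\le1/4,\\[2pt] 1/\big(16(1-r)^2\big),&1/4\le r\le1-1/\sqrt2,\\[2pt] r(2-r)/4,&1-1/\sqrt2\le r\le1.\end{cases}$$

**Corollary 1.** *If $m=0$, then $\epsilon=0$. Otherwise, with $a$ and $m$ computed for the loss in question,*

$$\frac{(a-\tau)_+}2\le\epsilon_1\le\frac{am}{a+m},\qquad\frac{(a-\tau)_+}4\le\epsilon_2\le a\,\Psi\Big(\frac ma\Big),\qquad\epsilon_{\mathsf{KL}}\le(a+m)\,\mathsf H\Big(\frac m{a+m}\Big).$$

*The $\ell_1$ upper bound equals $\overline\epsilon$. The $\ell_2$ upper bound equals $\overline\epsilon$ if $a_0=a_1$ or $m\le a/4$. The KL upper bound is at most $2\overline\epsilon$.*

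*Proof.* See Appendix A.3. ∎

Three scenarios show what changes relative to (W1)–(W6).

- **Nearly disjoint groups.** Let $\delta\equiv1$ and $\tau\to1$. The bound (W1) is $\sqrt{1-\tau}$, whereas $\epsilon_1$ and $\epsilon_2$ have order $1-\tau$. At $\tau=0.99$, (W1) gives $1/10$. The exact ranges are $[1/200,1/101]$ for $\ell_1$ and $[1/400,1/121]$ for $\ell_2$.
- **Nearly identical groups.** An arbitrarily small change of $P_1$ can make the $\chi^2$-divergence infinite and (W5) vacuous. The bound $(a-\tau)_+/4$ is stable under such changes, and it equals $\epsilon_2$ whenever $P_0=P_1$.
- **KL loss.** The quantity $J$ mixes the two factors, while Theorem 1 separates them. The largest possible benefit has order $m\log(1+a/m)$.

## 4 Sharp Forms of the Known Bounds

Theorem 1 uses only $(a_0,a_1,\tau)$. We now return to the statistics of Section 2. Parts (a)–(d) below imply (W1)–(W4), respectively, apart from the boundary cases of (W3), which is exact when $d_s=0$ and otherwise vacuous outside the range in (c).

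**Theorem 2.** *Let $k=2$, $q\in\{1,2\}$ and $s\in\{0,1\}$.*

*(a) We have*

$$\epsilon_q\le\frac{\sqrt{c\,\mathbb E_s\delta^{2q}}}{(1+c^{1/q})^q}.$$

*Equality is possible for all values of the statistics with $\mathbb E_s\delta^{2q}\le c$.*

*(b) We have*

$$\epsilon_q\le\Big((\mathbb E_0\delta^q)^{-1/q}+(\mathbb E_1\delta^q)^{-1/q}\Big)^{-q},$$

*read as $0$ if either moment vanishes. Equality is possible for all values of the two moments.*

*(c) Let $A$ and $\sigma^2$ be the mean and variance of $\delta$ under $P_s$, and let $d=d_s$. Suppose that $d>0$ and that the bound (W3) is positive. Then*

$$A\,\frac{\sqrt\pi-d}{2\sqrt\pi-d}=A(1-\pi)-\sigma\sqrt{\pi(1-\pi)}$$

*has a unique solution $\pi^*\in\big(d^2,\frac{A^2}{A^2+\sigma^2}\big)$. The common value $e^*$ satisfies*

$$\epsilon_1\ge e^*>\tfrac12\big(A-d\sqrt{A^2+\sigma^2}\big).$$

*For every small enough $\eta>0$, some instance with statistics $(\eta A,\eta\sigma,d)$ attains its bound $\eta e^*$.*

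*(d) Suppose that $K_0\ge K_1>0$. Let $\zeta(t)=t-1-\log t$, and let $t^*\in(0,\frac12]$ solve $2tK_0=K_1\zeta(t)/\zeta(\frac12)$. Then*

$$\epsilon_{\mathsf{KL}}\le2t^*K_0.$$

*For each value of $K_1/K_0$, the factor $2t^*$ cannot be lowered.*

*Proof.* See Appendix B. ∎

In (b) and (d), the gain over the earlier bound is unbounded as the ratio of the two groups' disagreements tends to zero. If $K_1=0$ in (d), the classifier $y_0$ gives $\epsilon_{\mathsf{KL}}=0$.

**Remark 1.** The constants in (W5) and (W6) are optimal. Take $P_0=(c,1-c)$, $P_1=(1,0)$, $y_0\equiv0$ and $y_1\equiv1$. Then $\epsilon_2=(1+c^{-1/2})^{-2}$, which is equality in (W5). At $c=1$ we have $\epsilon_{\mathsf{KL}}=J=\log2$. For general $c$, equalizing the two losses gives $\exp(-\epsilon_{\mathsf{KL}}/c)=1-\exp(-\epsilon_{\mathsf{KL}})\le2J$. Since $2J=(1+c)\mathsf H(\frac c{1+c})\sim c\log(1/c)$, it follows that $\epsilon_{\mathsf{KL}}/J\to2$ as $c\to0$.

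## 5 Splitting among Many Groups

Now let $k$ be arbitrary. We measure disagreement by $g(y,y')=|y-y'|^q$ for the $\ell_q$ loss. For the KL loss we use the squared Hellinger distance

$$g(y,y')=\tfrac12\big(\sqrt y-\sqrt{y'}\big)^2+\tfrac12\big(\sqrt{1-y}-\sqrt{1-y'}\big)^2.$$

In each case $0\le g\le1$. Let $D$ and $\bar D$ be the maximum and the average of $\mathbb E_sg(y_s,y_t)$ over ordered pairs $s\ne t$. Let $\bar\tau$ be the average of $\mathrm D_{\mathsf{TV}}(P_s\|P_t)$ over these pairs.

**Theorem 3.** *For every $k\ge2$,*

$$\lambda_k\,(\bar D-\bar\tau)\ \le\ \epsilon\ \le\ \Lambda_k\,D,$$

*with the following constants.*

| Loss | $\lambda_k$ | $\Lambda_k$ |
|---|---|---|
| $\ell_1$ | $\dfrac12$ | $\dfrac{k-1}k$ |
| $\ell_2$ | $\dfrac{k-1}{2k}$ | $\dfrac{k-1}{k+2}$ |
| KL | $(k-1)\log\dfrac k{k-1}$ | $\displaystyle\sup_{\xi>0}\frac{2(k-1)\,\xi\coth(\xi/2)}{k+2\cosh\xi}$ |

*No $\Lambda_k$ can be lowered, even among instances with $D=\bar D$. No $\lambda_k$ can be raised, even for a fixed $\bar\tau\in[0,1)$. For the KL loss, $\Lambda_k=4(k-1)/(k+2)$ if and only if $k\le10$, and $\Lambda_k\sim2\log k$ as $k\to\infty$.*

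*Proof.* See Appendix C.1. ∎

**Remark 2.** If all $P_s$ coincide, Jung's theorem gives $\epsilon_2\le\frac{k-1}{2k}D$. This constant equals $\Lambda_k$ only for $k=2$. So for $k\ge3$, identical unlabeled distributions do not maximize the ratio of benefit to disagreement. In our extremal instance, every two groups are at total variation distance $1-\frac1{k-1}$.

The upper bound can also use similarity. Let $\Omega=\binom k2(1-\bar\tau)$ be the total pairwise overlap.

**Theorem 4.** *Let $D_*\in(0,1]$ and $\Omega_*>0$. Over all $k$-group instances with $\ell_1$ disagreement $D\le D_*$ and overlap $\Omega\le\Omega_*$,*

$$\max\epsilon_1=\min\Big\{\frac{D_*\Omega_*}{D_*+\Omega_*},\ \frac{k-1}kD_*,\ \frac12\Big\}.$$

*Moreover, every instance satisfies $\epsilon_2\le\epsilon_1(1-\epsilon_1)$ and $\epsilon_{\mathsf{KL}}\le\mathsf H(\epsilon_1)$.*

*Proof.* See Appendix C.2. ∎

## 6 Conclusion and Future Work

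For two groups, we determined everything that mean disagreement and total variation distance imply about the benefit-of-splitting. For many groups, we found the optimal constants and the exact $\ell_1$ maximum. These results assume known distributions and unrestricted classifiers. They do not bear on whether splitting is ethical or lawful in a given application.

Two problems remain open. The first is the exact two-factor range for $k\ge3$, in particular the analogue of Theorem 4 for the $\ell_2$ and KL losses. The second is the exact range when classifiers are restricted to a hypothesis class.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3

The minimum inside $B(\omega)$ is attained by the smallest weighted median for $\ell_1$, and by the weighted mean for the other two losses. These choices are measurable, so $B(\omega)=\inf_h\sum_s\omega_sL_s(h)$.

Let $\mathcal H$ be the convex set of classifiers bounded away from $0$ and $1$. By convexity,

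$$L_s\big((1-\eta)h+\eta/2\big)\le(1-\eta)L_s(h)+\eta\log2.$$

So restricting to $\mathcal H$ changes neither $\epsilon$ nor $B(\omega)$. All losses are finite on $\mathcal H$, and Lemma 1 applies to $F(\omega,h)=\sum_s\omega_sL_s(h)$. ∎

### A.2 Proof of Theorem 1

Write a prior on two groups as $(\omega,\bar\omega)$, with $\bar\omega=1-\omega$. Let $\phi(\alpha,\beta)=\min_t\{\alpha\psi(t)+\beta\psi(1-t)\}$. For the three losses, $\phi$ equals

$$\min\{\alpha,\beta\},\qquad\frac{\alpha\beta}{\alpha+\beta},\qquad(\alpha+\beta)\,\mathsf H\Big(\frac\alpha{\alpha+\beta}\Big).$$

It is continuous, nondecreasing and homogeneous of degree one. As a minimum of linear functions, it is superadditive.

The number $V(u,v)$ is the benefit-of-splitting of the following instance. Two points have labels $(y_0,y_1)=(0,1)$ and $(P_0,P_1)$-masses $(a_0-v,u)$ and $(v,a_1-u)$, and the labels agree elsewhere. Lemma 3 therefore gives

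$$V(u,v)=\max_\omega\Big[\phi\big(\omega(a_0-v),\bar\omega u\big)+\phi\big(\omega v,\bar\omega(a_1-u)\big)\Big].\tag{2}$$

In particular, $V$ is continuous and the maximum defining $\overline\epsilon$ exists.

**Lower bound.** By symmetry and joint convexity of $\ell$,

$$\tfrac12\ell(y_0,r)+\tfrac12\ell(y_1,r)=\tfrac12\ell(y_0,r)+\tfrac12\ell(1-y_1,1-r)\ge\ell\big(\tfrac{1+y_0-y_1}2,\tfrac12\big)=\gamma(w).$$

Hence $\epsilon\ge\int\gamma(w)\,\mathrm d(P_0\wedge P_1)$. The function $\gamma$ is convex and nondecreasing, so Jensen's inequality and (1) give $\epsilon\ge\underline\epsilon$.

**Upper bound.** Let $h_t=(1-t)y_0+ty_1$. Then

$$\ell(y_0,h_t)\le w\,\psi(t),\qquad\ell(y_1,h_t)\le w\,\psi(1-t).\tag{3}$$

These are equalities for $\ell_1$ and $\ell_2$. For KL, assume by symmetry that $y_0\le y_1$. Write $(y_0,y_1)=(1-\delta)(z,z)+\delta(0,1)$ with $z\in[0,1]$. Then $h_t=(1-\delta)z+\delta t$, and joint convexity gives (3).

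Let $\mathcal A=\{p_0\ge p_1\}$, $u_0=\int_{\mathcal A}w\,\mathrm dP_1$ and $v_0=\int_{\mathcal A^c}w\,\mathrm dP_0$. Then $u_0+v_0=\int w\,\mathrm d(P_0\wedge P_1)\le m$. Using $h_t$ on $\mathcal A$ and $h_{t'}$ on its complement, (3) gives $\epsilon\le V(u_0,v_0)$.

Now move a fraction $\nu$ of the second point's two masses to the first point. The new parameters are $u=u_0+\nu(a_1-u_0)$ and $v=(1-\nu)v_0$. By (2), homogeneity and superadditivity, $V(u,v)\ge V(u_0,v_0)$. At $\nu=1$ we have $u+v=a_1\ge m$, so some $\nu\in[0,1]$ gives $u+v=m$. Thus $\epsilon\le\overline\epsilon$.

**Attaining $\underline\epsilon$.** Take a point of mass $c$ under both groups, with labels symmetric about $1/2$ and $w=(a-\tau)_+/c$. Give group $s$ a private point of mass $\tau$ with $w=(a_s-(a-\tau)_+)/\tau$. This value lies in $[0,1]$ because $(a-\tau)_+\le a_s\le a$. Points of zero mass are omitted.

The statistics are $(a_0,a_1,\tau)$. Predicting $1/2$ at the shared point and $y_s$ at the private point of group $s$ gives both groups the loss $\underline\epsilon$.

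**Attaining $\overline\epsilon$.** Take a maximizing pair with $u+v=m$ and the two points described before (2). Since $a_0-v\ge u$ and $a_1-u\ge v$, these points contribute overlap exactly $m$.

Add a point of mass $c-m$ under both groups, and a private point of mass $1-a_s-(c-m)$ for each group $s$. Let the labels agree at these three points. The private masses are nonnegative: this is clear if $m=c$, and follows from $|a_0-a_1|\le\tau$ if $m=\min_sa_s$. This instance has statistics $(a_0,a_1,\tau)$ and benefit $\overline\epsilon$.

**Intermediate values.** On the disjoint union of the two spaces, mix the two instances with weights $1-\nu$ and $\nu$. The statistics do not change. The function $B(\omega)$ is uniformly bounded and affine in $\nu$, so $\max_\omega B(\omega)$ is continuous in $\nu$. It therefore takes every value in $[\underline\epsilon,\overline\epsilon]$. ∎

### A.3 Proof of Corollary 1

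The lower bounds restate Theorem 1, and $V(0,0)=0$. Assume that $m>0$ and, by symmetry, that $a=a_0$. Equalizing the two terms shows that

$$\min_t\max\{\alpha t^q,\beta(1-t)^q\}=(\alpha^{-1/q}+\beta^{-1/q})^{-q}.\tag{4}$$

So for the $\ell_q$ loss,

$$\overline\epsilon\ge V(m,0)=(a^{-1/q}+m^{-1/q})^{-q}.\tag{5}$$

**$\ell_1$ loss.** Let $u+v=m$ and $\omega\ge1/2$. The bracket in (2) is at most $\bar\omega u+\omega v\le\omega m$. It is also at most $\bar\omega a_1\le\bar\omega a$. Finally, $\min\{\omega m,\bar\omega a\}\le am/(a+m)$. The case $\omega\le1/2$ is symmetric, and (5) gives equality.

**KL loss.** With $t=1-t'=m/(a+m)$, both terms in the definition of $V$ are at most

$$a\log\frac{a+m}a+m\log\frac{a+m}m=\phi(a,m).$$

Taking $\omega=1/2$ in (2) gives $V(m,0)\ge\phi(a,m)/2$.

**$\ell_2$ loss.** With $m$ fixed, raising $a_1$ to $a$ cannot decrease $V$. By homogeneity and (5), it suffices to show that $\max_{u+v=r}V(u,v)=\Psi(r)$ when $a_0=a_1=1$. For $r=1$ the bracket in (2) equals $\omega\bar\omega$, with maximum $1/4$. So let $0<r<1$ and, by symmetry, $1/2\le\omega<1$.

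Put $\bar r=1-r$, $z=\omega\bar\omega$ and $\rho=\omega\bar r+u$. The bracket in (2) is the expected conditional variance of the group indicator given the point. The first point has probability $\rho$, and its indicator has covariance $z\bar r$ with the indicator of group $0$. Hence the bracket equals

$$z-\frac{z^2\bar r^2}{\rho(1-\rho)}.$$

As $u$ varies, $\rho$ covers $[\omega\bar r,\omega\bar r+r]$, whose right endpoint is at least $1/2$. The best choice is $\rho=\max\{1/2,\omega\bar r\}$. It gives

$$z-4\bar r^2z^2\quad\text{if }\omega\bar r\le\tfrac12,\qquad\qquad\phi(\omega r,\bar\omega)\quad\text{if }\omega\bar r\ge\tfrac12.$$

If $\bar r>1/2$, the branches meet at $z_0=(2\bar r-1)/(4\bar r^2)$, and the first covers $z\in[z_0,1/4]$. Otherwise only the first occurs.

The first expression is concave in $z$, with peak at $1/(8\bar r^2)$. This peak is at most $z_0$ exactly when $r\le1/4$. The second is concave in $\omega$, with peak at $1/(1+\sqrt r)$. This peak lies in its branch exactly when $r\le1/4$.

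So for $r\le1/4$ the maximum is the peak value of the second branch, $r/(1+\sqrt r)^2$. For $r\ge1/4$ it is the value of the first branch at $z=\min\{1/(8\bar r^2),1/4\}$. These are the three cases of $\Psi$. ∎

## Appendix B: Proof of Theorem 2

**(a)** Take $s=0$. We may assume $c>0$, since otherwise $\epsilon_q=0$. Fix $\omega\in(0,1)$ and let $Z=p_0/p_1$. We have $B(\omega)=\int\delta^q\phi(\omega p_0,\bar\omega p_1)\,\mathrm d\mu$, and the integrand vanishes where $p_0p_1=0$. By Cauchy–Schwarz,

$$B(\omega)^2\le\mathbb E_0\delta^{2q}\cdot\mathbb E_1\Big[\frac{\phi(\omega Z,\bar\omega)^2}Z\Big]=\mathbb E_0\delta^{2q}\cdot\omega\bar\omega\,\mathbb E_1R(\omega Z/\bar\omega).$$

Here $R(x)=\min\{x,1/x\}$ for $q=1$ and $R(x)=x/(1+x)^2$ for $q=2$, with $R(0)=0$.

Replace $R$ by its concave nondecreasing majorant $\tilde R(x)=R(\min\{x,1\})$. The resulting bound for $\omega\le1/2$ is at most the bound for $\omega=1/2$, so assume $\omega\ge1/2$. Then $\tilde R(\omega Z/\bar\omega)$ is unchanged when $Z$ is replaced by $\min\{Z,1\}$, whose mean under $P_1$ is $c$. With $z=\min\{c,\bar\omega/\omega\}$, Jensen's inequality and (4) give

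$$\omega\bar\omega\,\mathbb E_1\tilde R(\omega Z/\bar\omega)\le\frac{\phi(\omega z,\bar\omega)^2}z\le\frac z{(1+z^{1/q})^{2q}}\le\frac c{(1+c^{1/q})^{2q}}.$$

The last step holds because $(z^{1/(2q)}+z^{-1/(2q)})^{-2q}$ increases on $(0,1]$. Lemma 3 now gives the bound.

By (4), equality holds for $P_0=(c,1-c)$, $P_1=(1,0)$ and $\delta=(\delta_0,0)$, for any $\delta_0\in[0,1]$.

**(b)** Use $h_t$ with a constant $t$, and apply (3) and (4). Equality holds when the labels are $(0,1)$ at a single point and agree elsewhere.

**(c)** Take $s=1$. Call the left side of the equation $G(\pi)$ and the right side $F(\pi)$. The function $G$ increases strictly on $[d^2,1]$, starts at $0$, and stays below $A/2$. The function

$$F(\pi)=\sqrt{1-\pi}\,\big(A\sqrt{1-\pi}-\sigma\sqrt\pi\big)$$

decreases strictly to $0$ on $[0,A^2/(A^2+\sigma^2)]$. Positivity of (W3) means $d^2<A^2/(A^2+\sigma^2)$. So $\pi^*$ exists and is unique, and $0<e^*<A/2$. We will use the identity

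$$\frac{(A-e)^2}\pi+\frac{e^2}{1-\pi}=A^2+\frac{(A(1-\pi)-e)^2}{\pi(1-\pi)}.\tag{6}$$

Suppose that $\epsilon_1<e<e^*$. Clipping a classifier to lie between $y_0$ and $y_1$ increases neither loss. So there is a measurable $t:\mathcal X\to[0,1]$ with $\mathbb E_0[t\delta]\le e$ and $\mathbb E_1[(1-t)\delta]\le e$. Scaling $t$ down, we may assume that the second inequality is an equality. Then $\mathbb E_1[t\delta]=A-e$.

Let $\pi=(A-e)^2/\mathbb E_1[t\delta^2]$. By Cauchy–Schwarz, $0<\pi\le\mathbb E_1t$ and

$$e^2\le\mathbb E_1[1-t]\;\mathbb E_1[(1-t)\delta^2]\le(1-\pi)\Big(A^2+\sigma^2-\frac{(A-e)^2}\pi\Big).$$

Thus $\pi<1$, and (6) gives $F(\pi)\le e<e^*$. Hence $\pi>\pi^*$. On the other hand, since $t^2\le t$,

$$A-2e\le\mathbb E_1[t\delta]-\mathbb E_0[t\delta]\le\mathbb E_1\big[t\delta\,(1-p_0/p_1)_+\big]\le d\sqrt{\mathbb E_1[t\delta^2]}=\frac{d(A-e)}{\sqrt\pi}.$$

This rearranges to $G(\pi)\le e<e^*$, which contradicts $\pi>\pi^*$. Therefore $\epsilon_1\ge e^*$.

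Now put $\pi=\pi^*$ and $e=e^*$. Both sides of (6) equal $A^2+\sigma^2$. Hence

$$A-2e=\frac{d(A-e)}{\sqrt\pi}<d\sqrt{A^2+\sigma^2},$$

which is the strict inequality claimed.

For attainment, take

$$P_1=(\pi,1-\pi,0),\quad P_0=(\pi-d\sqrt\pi,\ 1-\pi,\ d\sqrt\pi),\quad y_0\equiv0,\quad y_1=\eta\Big(\frac{A-e}\pi,\frac e{1-\pi},0\Big),$$

with $\eta$ small enough that $y_1\le1$. The statistics are $(\eta A,\eta\sigma,d)$. Predicting $y_1$ at the first point and $0$ elsewhere gives both groups the loss $\eta e$.

**(d)** Let $0<t\le1/2$. Convexity gives $L_0(h_t)\le2tK_0$.

At a point with $\delta>0$, let $f(t)=\mathrm D_{\mathsf{KL}}(y_1\|h_t)$. We differentiate along the mixture path, as in [16]. For $0<t<1$,

$$-f'(t)=\frac{(1-t)\delta^2}{h_t(1-h_t)},\qquad-\zeta'(t)=\frac{1-t}t,\qquad\frac{f'(t)}{\zeta'(t)}=\delta^2\Big(\frac t{h_t}+\frac t{1-h_t}\Big).$$

The ratio is nondecreasing, because $h_t/t=y_1+y_0(1-t)/t$ is nonincreasing, and so is $(1-h_t)/t$. Since $f(1)=\zeta(1)=0$, the quotient $f(t)/\zeta(t)$ is the average of this ratio over $[t,1]$ with weight $-\zeta'$. It is therefore nondecreasing too. Hence $L_1(h_t)\le K_1\zeta(t)/\zeta(\frac12)$ for $t\le1/2$. Taking $t=t^*$ proves the bound.

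For sharpness, let the labels be $(0,\eta)$ at one point and agree elsewhere. Choose the masses $\alpha_0,\alpha_1$ of that point so that $K_1/K_0$ has the prescribed value. As $\eta\to0$,

$$K_0=\alpha_0\eta\big(\tfrac12+O(\eta)\big),\qquad K_1=\alpha_1\eta\big(\zeta(\tfrac12)+O(\eta)\big).$$

It suffices to consider predictions $t\eta$ with $t\in(0,1]$. From $\log x\ge1-1/x$ we get $\mathrm D_{\mathsf{KL}}(0\|t\eta)\ge t\eta$ and $\mathrm D_{\mathsf{KL}}(\eta\|t\eta)\ge\eta\zeta(t)$. Since $\zeta$ decreases on $(0,1]$,

$$\epsilon_{\mathsf{KL}}\ge(1-O(\eta))\min_t\max\big\{2tK_0,\ K_1\zeta(t)/\zeta(\tfrac12)\big\}=(1-O(\eta))\,2t^*K_0.\qquad∎$$

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 3

We first bound entropy from below by variance. For $n=2$ this is the classical comparison between the Jensen–Shannon and Hellinger divergences.

**Lemma 4.** *Under the uniform distribution on $n\ge2$ points, every $f\ge0$ satisfies*

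$$\mathrm{Ent}(f^2)\ge n\log\frac n{n-1}\cdot\mathrm{Var}(f).$$

*Proof.* Assume that $f$ is nonconstant and $\mathbb Ef^2=1$. Put $v=\mathrm{Var}(f)$ and $\theta=1/n$. Jensen's inequality with weights $f^2$ gives

$$\mathrm{Ent}(f^2)\ge-2\log\mathbb Ef=-\log(1-v).$$

Since $-\log(1-v)/v$ increases, this settles the case $v\ge\theta$.

Let $v<\theta$. Put $l=\mathbb Ef-\sqrt{(n-1)v}>0$ and $r=\mathbb Ef+\sqrt{v/(n-1)}$. Each deviation of $f$ from its mean is minus the sum of the other $n-1$ deviations, so Cauchy–Schwarz gives $f\ge l$ (Samuelson's inequality [17]). Let $f_*$ equal $l$ at one point and $r$ at the others. It has the same first two moments as $f$.

We use Hermite interpolation, a standard device for moment problems. Let $\varphi(x)=x^2\log x^2$. Let $Q$ be the quadratic that agrees with $\varphi$ at $l$ and $r$ and has $Q'(r)=\varphi'(r)$. Since $\varphi'''(x)=4/x>0$, the remainder $\varphi(x)-Q(x)$ has the sign of $(x-l)(x-r)^2$. Hence

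$$\mathrm{Ent}(f^2)=\mathbb E\varphi(f)\ge\mathbb EQ(f)=\mathbb EQ(f_*)=\mathrm{Ent}(f_*^2).$$

It remains to treat $f_*$. Rescale so that $r=1$, and put $\beta=(n-1)\log\frac n{n-1}<1$. We must show that

$$M(l)=\theta l^2\log l^2-(\theta l^2+1-\theta)\log(\theta l^2+1-\theta)-\theta\beta(1-l)^2$$

is nonnegative on $[0,1]$. We have $M(0)=M(1)=0$ and $M'(l)=-2\theta l\,N(1/l-1)$, where

$$N(x)=\log\big(\theta+(1-\theta)(1+x)^2\big)-\beta x.$$

Here $N(0)=0$, and $N'$ has the sign of a concave quadratic whose value at $0$ is $2(1-\theta)-\beta>0$. So $N$ first increases and then decreases to $-\infty$. As $l$ runs from $0$ to $1$, $M'$ is therefore first positive and then negative. Hence $M\ge0$. ∎

**Lower bounds.** For $n\ge2$ and $z_1,\dots,z_n,r\in[0,1]$,

$$\sum_s\ell(z_s,r)\ge\kappa_n\sum_{s<t}g(z_s,z_t),\qquad\kappa_n=\frac1{n-1},\quad\frac1n,\quad2\log\frac n{n-1}\tag{7}$$

for the three losses, respectively. For $\ell_1$ this is the triangle inequality. For $\ell_2$ it follows from $\mathrm{Var}(z)=n^{-2}\sum_{s<t}(z_s-z_t)^2$. For KL, the minimum of the left side over $r$ is $n[\mathrm{Ent}(z)+\mathrm{Ent}(1-z)]$, and we apply Lemma 4 to $\sqrt z$ and $\sqrt{1-z}$.

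In each case $\kappa_n$ decreases in $n$. Fix a classifier $h$. Apply (7) to the groups with $p_s(x)>u$, then integrate over $u>0$ and over $x$. Together with (1), this gives

$$\sum_sL_s(h)\ge\kappa_k\sum_{s<t}\int g(y_s,y_t)\,\mathrm d(P_s\wedge P_t)\ge\kappa_k\binom k2(\bar D-\bar\tau).$$

Divide by $k$ and note that $\lambda_k=\kappa_k(k-1)/2$.

**Optimality of $\lambda_k$.** Let every $P_s$ be uniform on $\{0,\dots,k-1\}$. Let $y_s(x)=0$ if $x=s$ and $y_s(x)=\eta$ otherwise. Then $\bar\tau=0$ and $\bar D=2g(0,\eta)/k$.

Use $h\equiv\eta$ for $\ell_1$, and $h\equiv\eta(k-1)/k$ for the other two losses. Every group has loss, respectively,

$$\frac\eta k,\qquad\frac{(k-1)\eta^2}{k^2},\qquad\eta\,\frac{k-1}k\log\frac k{k-1}+O(\eta^2).$$

For KL we have $g(0,\eta)=\eta/2+O(\eta^2)$. So in each case $\epsilon/\bar D\to\lambda_k$ as $\eta\to0$.

For a prescribed $\bar\tau$, multiply all masses by $1-\bar\tau$. Give each group a private point of mass $\bar\tau$, at which its own label is $1$ and all other labels are $0$. Both $\epsilon$ and $\bar D-\bar\tau$ are then multiplied by $1-\bar\tau$.

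**Upper bounds.** For $\ell_1$, take $h=\frac1k\sum_ty_t$.

For the other two losses, let $\Phi(z,\theta)=\min_r\sum_s\theta_s\ell(z_s,r)$ for $z\in[0,1]^k$ and $\theta\in\Delta_k$. This equals $\mathrm{Var}_\theta(z)$ for $\ell_2$ and $\mathrm{Ent}_\theta(z)+\mathrm{Ent}_\theta(1-z)$ for KL. We claim that

$$\Phi(z,\theta)\le\frac{\Lambda_k}{k-1}\sum_s\theta_s\sum_{t\ne s}g(z_s,z_t).\tag{8}$$

Applying (8) with $z_s=y_s(x)$ and $\theta_s\propto\omega_sp_s(x)$, and integrating, gives $B(\omega)\le\Lambda_kD$. Lemma 3 then gives the bound.

To prove (8), fix $z$ and the mean $\sum_s\theta_sz_s$. Both sides are affine in $\theta$ on the resulting section of $\Delta_k$. The vertices of this section have at most two nonzero coordinates, and $\Phi=0$ if there is only one. So assume $\theta=(\vartheta,1-\vartheta,0,\dots,0)$, and define $\xi$ as in Lemma 2.

For any $f\in\mathbb R^k$ and any $t$, we have $\sum_s\theta_s(f_s-f_t)^2\ge\mathrm{Var}_\theta(f)$. Also,

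$$(f_0-f_1)^2=\frac{\mathrm{Var}_\theta(f)}{\vartheta(1-\vartheta)}=(2+2\cosh\xi)\,\mathrm{Var}_\theta(f).$$

Therefore

$$\sum_s\theta_s\sum_t(f_s-f_t)^2\ge(f_0-f_1)^2+(k-2)\mathrm{Var}_\theta(f)=(k+2\cosh\xi)\,\mathrm{Var}_\theta(f).\tag{9}$$

Equality holds if $f_t=\vartheta f_0+(1-\vartheta)f_1$ for all $t\ge2$.

For $\ell_2$, take $f=z$ and use $\cosh\xi\ge1$. For KL, apply Lemma 2 and (9) to $f=\sqrt z$ and to $f=\sqrt{1-z}$, and add. This proves (8).

**Optimality of $\Lambda_k$.** Let $\mathcal X$ be the set of ordered pairs $(s,t)$ with $s\ne t$. The point $(s,t)$ has mass $\vartheta/(k-1)$ under $P_s$, mass $(1-\vartheta)/(k-1)$ under $P_t$, and no mass under the other groups. At this point, set $y_s=z_0$, $y_t=z_1$, and all other labels to $z_2$.

By symmetry $D=\bar D$. With $z=(z_0,z_1,z_2,\dots,z_2)$ and $\theta$ as above,

$$D=\frac1{k-1}\sum_s\theta_s\sum_{t\ne s}g(z_s,z_t),\qquad\epsilon\ge B\big(\tfrac1k,\dots,\tfrac1k\big)=\Phi(z,\theta).$$

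For $\ell_q$, take $\vartheta=1/2$ and $(z_0,z_1,z_2)=(0,1,\frac12)$. Then $\Phi/D=(k-1)/(k-2+2^q)=\Lambda_k$.

For KL, take $z=\eta f^2$, where $f\ge0$ is nonconstant and gives equality in (9). Then

$$\Phi=\eta\,\mathrm{Ent}_\theta(f^2)+O(\eta^2),\qquad D=\frac{\eta\,(k+2\cosh\xi)}{2(k-1)}\mathrm{Var}_\theta(f)+O(\eta^2).$$

Let $\eta\to0$, and take the supremum over $f_0,f_1$ and $\vartheta$ using Lemma 2.

**The KL constant.** We have $\xi\coth(\xi/2)\le2(1+\xi^2/12)$ and $k+2\cosh\xi\ge(k+2)(1+\xi^2/(k+2))$. Both are equalities up to $O(\xi^4)$. So the supremum equals its limit at $\xi=0$, namely $4(k-1)/(k+2)$, exactly when $k+2\le12$.

For large $k$, the bound $\xi\coth(\xi/2)\le\xi+2$ gives

$$\Lambda_k\le\sup_{\xi>0}\frac{2k(\xi+2)}{k+\exp\xi}\le2\log k+5.$$

The choice $\xi=\log(k/\log k)$ gives $\Lambda_k\ge(2-o(1))\log k$. ∎

### C.2 Proof of Theorem 4

**Upper bound.** The second term comes from Theorem 3, and the third from $h\equiv1/2$.

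For the first, let $\hat s(x)$ be the smallest index maximizing $p_s(x)$, and let $\hat h(x)=y_{\hat s(x)}(x)$. Put $e_s=L_s(\hat h)$ and $T=\sum_se_s$. Then

$$T\le\int\sum_{s\ne\hat s}p_s\,\mathrm d\mu\le\int\sum_{s<t}\min\{p_s,p_t\}\,\mathrm d\mu=\Omega\le\Omega_*.$$

By convexity, the classifier $h=(D_*\hat h+\sum_te_ty_t)/(D_*+T)$ satisfies

$$L_s(h)\le\frac{D_*e_s+D_*(T-e_s)}{D_*+T}\le\frac{D_*\Omega_*}{D_*+\Omega_*}\quad\text{for every }s.$$

**Attainment.** Let $e\le1/2$ be the claimed maximum. Lowering $D_*$ if necessary, we may assume that $e$ is the minimum of the first two terms. Put $\alpha=1-e/D_*$. Then $1/k\le\alpha<1$ and $e/\alpha\le\Omega_*$.

In the constructions below, each group puts its unused mass on a private point at which all labels are $0$. A group that is not mentioned lives entirely on its private point and copies the labeling function of group $0$.

If $\alpha\ge1/2$, groups $0$ and $1$ share one point with labels $(0,1)$. Their masses there are $D_*$ and $e/\alpha\le D_*$. Both constraints hold, and (4) gives $\epsilon_1=e$.

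If $\alpha<1/2$, write $1/\alpha=j+\theta$ with an integer $j$ and $\theta\in(0,1]$. Then $2\le j\le k-1$ and $e=D_*\alpha(j-1+\theta)$. Give weight $\omega_s=\alpha$ to the *heavy* groups $0,\dots,j-1$, and weight $\theta\alpha$ to the *light* group $j$. These weights sum to one. For a pair of these groups, set

$$W_{st}=\frac{2e\theta\alpha}j\ \text{ if one is light},\qquad W_{st}=\frac{2e\alpha(1-\theta/j)}{j-1}\ \text{ if both are heavy}.$$

Then $\sum_{t\ne s}W_{st}=2e\omega_s$ and $\sum_{s<t}W_{st}=e$.

For each pair $s<t$, create a point with labels $y_s=0$ and $y_t=1$. Give it mass $W_{st}/\omega_s$ under $P_s$ and mass $W_{st}/\omega_t$ under $P_t$. Each of these groups uses mass $2e\le1$. Every pair contains a heavy group, so $\Omega=e/\alpha\le\Omega_*$.

Choosing a prediction at the point $\{s,t\}$ amounts to dividing $W_{st}$ between $s$ and $t$. The total that $s$ receives is $\omega_sL_s(h)$. Hence $\sum_s\omega_sL_s(h)\ge e$ for every $h$, and $\epsilon_1\ge e$.

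It remains to define each $y_t$ at the pair points not involving $t$ so that $D\le D_*$. This means finding a division in which $t$ receives nothing and every other $s$ receives at most $\omega_sD_*$.

- If $t$ is light, divide symmetrically among the heavy groups. Each receives $e/j\le\alpha D_*$.
- If $t$ is heavy, the light group's share can be any number in $[2e\theta\alpha/j,\ 2e\theta\alpha]$. This interval contains $\theta\alpha D_*$, because $2e/j\le D_*\le2e$. Give the light group that share, and treat the other heavy groups symmetrically. Each receives $(e-\theta\alpha D_*)/(j-1)=\alpha D_*$.

**The other losses.** Suppose that $h$ has $\ell_1$ loss at most $e\in(0,\frac12]$ on every group, and let $h'=e+(1-2e)h$. Couple two Bernoulli variables with means $y_s$ and $h$ so that they differ with probability $|y_s-h|$. Joint convexity gives

$$\ell(y_s,h')\le(1-|y_s-h|)\,\psi(e)+|y_s-h|\,\psi(1-e).$$

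Since $\psi(1-e)\ge\psi(e)$, we get $L_s(h')\le(1-e)\psi(e)+e\psi(1-e)$. The right side is $e(1-e)$ for $\ell_2$ and $\mathsf H(e)$ for KL. If $\epsilon_1<1/2$, let $e\downarrow\epsilon_1$. If $\epsilon_1=1/2$, take $e=1/2$ and $h\equiv1/2$. ∎
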